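# Variational Equilibria under Rescaling of Costs: An Exact Criterion and a Generic Converse to the Degree Theorem for Shared Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Kulkarni and Shanbhag showed that in a convex game with a shared constraint, the natural maps of the generalized Nash equilibrium (GNE) and the variational equilibrium (VE) have the same Brouwer degree. We strengthen this theorem, on bounded open sets where the two degrees are defined, in two ways. (a) If the set contains no feasible equilibrium of the unconstrained game, we identify the common degree with that of a map recording how the players divide the burden of the constraint. (b) For costs strictly convex in the player's own strategy, we characterize when a VE survives every rescaling of each cost by a positive function of the rivals' strategies. If the data are also semialgebraic, or definable in an o-minimal structure, then for almost every linear perturbation of the costs the local degrees decide this question. When, in addition, the constraint has smooth boundary or the strategies are scalar, the sufficient condition of Kulkarni and Shanbhag is also necessary for survival.**

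## I. INTRODUCTION

The subject of this paper is the degree theoretic link between two solution concepts for games whose players must jointly respect a constraint. There are $N\ge2$ players. Player $i$ has a strategy set $U_i\subseteq\mathbb R^{m_i}$ and a cost $\varphi_i:\mathbb R^m\to\mathbb R$, where $m=\sum m_i$. The shared constraint is a set $\mathbb C\subseteq\mathbb R^m$. Put
$$K_i(x^{-i})=\{y_i:(y_i,x^{-i})\in\mathbb C\},\qquad K=\textstyle\prod K_i,\qquad U=\prod U_i,\qquad X=U\cap\mathbb C,$$
and let $F=(F_1,\dots,F_N)$ with $F_i=\nabla_i\varphi_i$. We call this game $\mathcal G$.

*Definition 1.1:* A point $x\in X$ is

- a *generalized Nash equilibrium* (GNE) if each $x_i$ minimizes $\varphi_i(\cdot,x^{-i})$ over $U_i\cap K_i(x^{-i})$;
- a *variational equilibrium* (VE) if $F(x)^T(y-x)\ge0$ for all $y\in X$;
- a *constrained Nash equilibrium* (CNE) [1] if each $x_i$ minimizes $\varphi_i(\cdot,x^{-i})$ over $U_i$.

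Under the convexity assumptions stated below, a CNE is a VE and a VE is a GNE [1], [2]. With $\Pi$ denoting Euclidean projection, the GNEs and the VEs are the respective zeros of
$$\mathbf F^{\rm nat}_{KU}(x)=x-\Pi_{K(x)\cap U}(x-F(x)),\qquad \mathbf F^{\rm nat}_X(x)=x-\Pi_X(x-F(x)).$$
The main theorem of Kulkarni and Shanbhag [1, Theorem 9] says that these maps have equal degree. Hence a VE exists if the first degree is nonzero on some open set [1, Theorem 10]. Two questions remain.

**(a)** The GNEs typically form a continuum. What property of this continuum does the degree measure?

**(b)** A nonzero degree produces a VE. What follows when the degree is zero?

Zero degree does not exclude VEs, since their contributions may cancel. To make (b) precise, we consider games that differ only in the scale of their costs.

*Definition 1.2 (Rescaling):* A rescaling of $\mathcal G$ has the same constraints and has costs $w_i(x^{-i})\varphi_i(x)$, where each $w_i$ is positive and $C^2$.

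A rescaling changes no best response, and so no GNE. It does move the VEs, even when the $w_i$ are constant [3]. We will see that it preserves the degree. The degree can therefore certify a VE only when *every* rescaling has one, and (b) asks whether it always does so in that case.

Section II answers (a). In the absence of a CNE, the identity of [1] extends to a third degree, which counts equilibria with prescribed shares of the burden of the constraint (Theorem 6). For generic tame games, defined below, the local degrees can be read off, up to sign, from the equilibria and their burdens (Theorem 7).

Section III answers (b) for costs that are strictly convex in the player's own strategy. Theorem 8 characterizes the survival of a VE under all rescalings, without genericity. Our main result, Theorem 9, concerns generic tame games and the components of the set of normalized equilibria, with zero multipliers allowed. A single rescaling removes all VEs from the components of degree zero, and leaves exactly one VE in each other component that contains no CNE. All of these results are local, and concern bounded open sets on which the degrees of [1] are defined.

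The closest earlier work is [1] and its sequel [4], which adds a primal-dual theory and proves necessity of the degree conditions for certain games. Our converse uses no monotonicity. Normalized equilibria are due to Rosen [5], and were used to parametrize GNEs in [6]. For smooth data, the generic local structure of GNEs and of normalized equilibria is described in [7] and [8]. The form of Theorem 9 is suggested by two results from other settings. One is Govindan and Wilson's characterization of nonzero index in finite games by stability across equivalent games [9]. The other is Wecken's theorem on the least number of fixed points in a homotopy class (see [10]).

### A. Background

The following assumption, taken from [1], is in force throughout.

*Assumption 1:* Each $\varphi_i$ is $C^2$ and convex in $x_i$. The sets $U_i$ and $\mathbb C$ are closed and convex, and $\operatorname{int}\mathbb C\ne\emptyset$.

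The game is *strictly convex* if each $\varphi_i$ is strictly convex in $x_i$. Let $d=N-1$, and let $\Delta\subset\mathbb R^N$ be the unit simplex, with relative interior $\Delta^\circ$ and relative boundary $\partial\Delta$. We identify its affine hull with $\mathbb R^d$. For $r\in\mathbb R^N$ and $v\in\mathbb R^m$, write $r\odot v=(r_1v_1,\dots,r_Nv_N)$. For $r>0$, write $r^{-1}=(1/r_1,\dots,1/r_N)$.

*1) Normal cones:* We write $\mathsf N_L(x)$ for the normal cone of a closed convex set $L$. If $L$ meets $\operatorname{int}\mathbb C$, the *sum rule* $\mathsf N_{L\cap\mathbb C}=\mathsf N_L+\mathsf N_{\mathbb C}$ holds on $L\cap\mathbb C$ [11, Corollary 23.8.1]. By separation, $L$ meets $\operatorname{int}\mathbb C$ whenever $\mathsf N_{\mathbb C}(x)\cap-\mathsf N_L(x)=\{0\}$ at some $x\in L\cap\mathbb C$.

*2) Brouwer degree:* Let $D=\{x:K(x)\cap U\neq\emptyset\}$. A bounded open set $\Omega$ is *admissible* if $\overline\Omega\subset\operatorname{int}D$ and $\partial\Omega$ contains no GNE.

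*Theorem 1 ([1, Theorem 9]):* If $\Omega$ is admissible, then $\deg(\mathbf F^{\rm nat}_{KU},\Omega,0)=\deg(\mathbf F^{\rm nat}_X,\Omega,0)$.

In [1], $K$ is assumed continuous, but the proof uses this only for continuity of $\mathbf F^{\rm nat}_{KU}$. That is automatic on $\operatorname{int}D$, because $K\cap U$ has a closed convex graph [12, Theorem 5.9], [13, Lemma 2.8.2]. Conversely, any open set on which the first degree is defined can be shrunk to an admissible one with the same GNEs and degrees. Thus admissibility loses no generality. We assume $X\cap\operatorname{int}D\ne\emptyset$, since otherwise no admissible set contains a GNE.

The degree of a map with compact zero set in an unbounded open set is defined by excision. We use the *commutativity property* [14, Section VII.5]: for continuous $f,g:\mathbb R^m\to\mathbb R^m$ and open $O$,
$$\deg(I-f\circ g,O,0)=\deg(I-g\circ f,f^{-1}(O),0),$$
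provided the zero set on the left is compact.

*3) Cohomology:* $H^*$ denotes integral Čech cohomology, and $H_c^*$ its compactly supported version. For a compact pair, $H^*(Y,Y_0)=H_c^*(Y\setminus Y_0)$. We use three classical facts [14], [15].

- *(Top degree)* For nonempty connected open $O\subseteq\mathbb R^n$, $H^n_c(O)\cong\mathbb Z$, and the inclusion of an open ball induces an isomorphism on $H_c^n$. A proper map between two such sets acts on $H^n_c$ by its Brouwer degree at any value.
- *(Vietoris–Begle)* A proper surjection of locally compact metric spaces with contractible fibres induces isomorphisms on $H^*_c$.
- *(Hopf)* Let $(Y,Y_0)$ be a compact polyhedral pair with $\dim(Y\setminus Y_0)\le d$. If $f:(Y,Y_0)\to(\Delta,\partial\Delta)$ induces zero on $H^d$, then $f|_{Y_0}$ extends to a continuous map $Y\to\partial\Delta$.

*4) Tame games:* The game is *tame* if all $\varphi_i$, $U_i$ and $\mathbb C$ are definable in one o-minimal structure on the real field. Semialgebraic data are the basic example. Definable sets are locally connected and have finitely many components. We also use triangulation, $C^2$ cell decomposition, the fibre dimension formula and *Hardt's theorem* [16]. The last says that the target of a continuous definable map has a finite definable partition over each part of which the map is a product, compatibly with a given definable subset of its domain.

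## II. THE DEGREE AND THE SET OF EQUILIBRIA

Define the *burden* of player $i$ at $x\in X$ by
$$b_i(x)=\|x_i-\Pi_{U_i}(x_i-F_i(x))\|.$$
It vanishes exactly when $-F_i(x)\in\mathsf N_{U_i}(x_i)$, that is, when player $i$ would gain nothing by ignoring the shared constraint. The CNEs are the points where all burdens vanish. Elsewhere on $X$ we have the *burden map*
$$\beta(x)=b(x)\Big/\sum_i b_i(x)\in\Delta .$$

*Definition 2.1:* Let $M$ be the set of triples $(x,\nu,\sigma)$ such that
$$x\in X,\qquad \nu\in\mathsf N_{\mathbb C}(x),\qquad\sigma\in\Delta,\qquad -F(x)-\sigma\odot\nu\in\mathsf N_U(x).\tag{1}$$
Let $\pi(x,\nu,\sigma)=x$. The elements of $R=\pi(M)$ are called *Rosen points*, and $R_\Omega=R\cap\Omega$.

These are the normalized equilibria of [5], except that some players may have zero multipliers. Clearly
$$(x,\nu,\sigma)\in M,\ \ \sigma_i=0\quad\Longrightarrow\quad b_i(x)=0.\tag{2}$$
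For $Y\subseteq R$, let $M_Y=\pi^{-1}(Y)$, and let $\partial M_Y$ and $M_Y^\circ$ be its parts where $\sigma\in\partial\Delta$ and $\sigma\in\Delta^\circ$. Let
$$Y_0=\{x\in Y: b_i(x)=0\text{ for some }i\}.$$

### A. The structure of M

*Lemma 2:* Let $x\in X\cap\operatorname{int}D$ and $\nu\in\mathsf N_{\mathbb C}(x)$. If $-\nu_i\in\mathsf N_{U_i}(x_i)$ for some $i$, then $\nu=0$.

*Proof:* For small $t>0$ there is $y_i\in U_i$ with $(y_i,x^{-i}+t\nu^{-i})\in\mathbb C$. Hence
$$0\ge\nu_i^T(y_i-x_i)+t\|\nu^{-i}\|^2\ge t\|\nu^{-i}\|^2,$$
so $\nu^{-i}=0$. The hypothesis now holds for any $j\ne i$ as well. This gives $\nu^{-j}=0$, and so $\nu=0$. ■

It follows that there is a point $c\in U\cap\operatorname{int}\mathbb C$, and that $\mathsf N_X=\mathsf N_{\mathbb C}+\mathsf N_U$ on $X$. Fix $c$ and $\eta>0$ such that the ball of radius $\eta$ about $c$ lies in $\mathbb C$. Then
$$\nu^T(x-c)\ge\eta\|\nu\|\qquad\forall x\in \mathbb C,\ \nu\in\mathsf N_{\mathbb C}(x).\tag{3}$$

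We say that $\mathbb C$ has *smooth boundary* if its normal cone at every boundary point is a ray. For a single inequality constraint, part 3 below is essentially known [6].

*Lemma 3:* Let $\Omega$ be admissible.

1) Every Rosen point is a GNE. If $x\in X$ and $-r\odot F(x)\in\mathsf N_X(x)$ for some $r>0$, then $x\in R$. In particular, $R$ contains every VE of every rescaling.
2) $M_{R_\Omega}$ and $R_\Omega$ are compact.
3) If $\mathbb C$ has smooth boundary, or if all $m_i=1$, then every GNE in $\Omega$ is a Rosen point.

*Proof:* 1) Let (1) hold and let $y_i\in U_i\cap K_i(x^{-i})$. Then
$$F_i(x)^T(y_i-x_i)\ge-\sigma_i\nu_i^T(y_i-x_i)\ge0,$$
so $x$ is a GNE. For the second claim, the sum rule gives $\nu\in\mathsf N_{\mathbb C}(x)$ with $-F(x)-r^{-1}\odot\nu\in\mathsf N_U(x)$. Normalizing $r^{-1}$ and scaling $\nu$ yields (1).

2) Take $(x^k,\nu^k,\sigma^k)\in M_{R_\Omega}$ with $x^k\to x\in\overline\Omega$ and $\sigma^k\to\sigma$. If $\nu^k$ were unbounded, division by $\|\nu^k\|$ would give, along a subsequence, a unit vector $\nu\in\mathsf N_{\mathbb C}(x)$ with $-\sigma\odot\nu\in\mathsf N_U(x)$. Some $\sigma_i$ is positive, so this contradicts Lemma 2. Thus a subsequence converges to a solution of (1). Its first entry is a GNE, and therefore lies in $\Omega$.

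3) A GNE $x$ minimizes $y\mapsto F_i(x)^Ty_i$ over $\mathbb C\cap L_i$, where $L_i=U_i\times\{x^{-i}\}$. By Lemma 2 the sum rule applies to $L_i$. So there is $\nu^i\in\mathsf N_{\mathbb C}(x)$ with $-F_i(x)-\nu^i_i\in\mathsf N_{U_i}(x_i)$.

If $\mathsf N_{\mathbb C}(x)=\{0\}$, we are done. Otherwise fix a nonzero $n\in\mathsf N_{\mathbb C}(x)$. We claim that $\nu^i_i=\lambda_in_i$ with $\lambda_i\ge0$. This is clear if the cone is a ray. If all $m_i=1$, note that $\mathsf N_{\mathbb C}(x)\setminus\{0\}$ is convex by (3), and that no coordinate vanishes on it by Lemma 2. Each coordinate then has constant sign, which proves the claim. Writing $\lambda=t\sigma$ with $t\ge0$ and $\sigma\in\Delta$ gives $(x,tn,\sigma)\in M$. ■

*Lemma 4:* For $x\in R$, the fibre $M_{\{x\}}$ is contractible. If $x$ is not a CNE and some $b_i(x)=0$, then $\partial M_{\{x\}}$ is also nonempty and contractible.

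*Proof:* If $x$ is a CNE, shrinking $\nu$ to $0$ deforms the fibre onto $\{x\}\times\{0\}\times\Delta$.

Otherwise $\nu\ne0$ on the fibre, and $t=\nu^T(x-c)>0$ by (3). The substitution $n=\nu/t$, $\lambda=t\sigma$ is a homeomorphism of the fibre onto
$$\Lambda=\{(n,\lambda): n\in\mathsf N_{\mathbb C}(x),\ n^T(x-c)=1,\ \lambda\ge0,\ -F(x)-\lambda\odot n\in\mathsf N_U(x)\}.$$
Let $J=\{i:b_i(x)=0\}$. On $\Lambda$ we have $\lambda_i>0$ for $i\notin J$. For $i\in J$, convexity of $\mathsf N_{U_i}(x_i)$ allows $\lambda_i$ to be shrunk to $0$. This deforms $\Lambda$ onto its subset $\Lambda_0$ where $\lambda_i=0$ for all $i\in J$. If $J\neq\emptyset$, it also deforms the part corresponding to $\partial M_{\{x\}}$ onto $\Lambda_0$.

On $\Lambda_0$ the remaining conditions read $-\lambda_i^{-1}F_i(x)-n_i\in\mathsf N_{U_i}(x_i)$ for $i\notin J$. So $\Lambda_0$ is convex in the coordinates $(n,(\lambda_i^{-1})_{i\notin J})$. ■

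### B. Relationship between the degree and the burden map

*Definition 2.2:* Let $\Omega$ be admissible. A *block* is a relatively open and closed subset $Y$ of $R_\Omega$. Its *index* is
$$\operatorname{ind}Y=\deg(\mathbf F^{\rm nat}_X,\Omega_Y,0),$$
where $\Omega_Y\subseteq\Omega$ is any open neighbourhood of $Y$ whose closure contains no other Rosen point.

By Lemma 3 and excision the index is well defined. The common degree in Theorem 1 is $\operatorname{ind}R_\Omega$. We will compute indices with a weighted form of Robinson's normal map [17],
$$\Psi(z,\sigma)=F(\Pi_Xz)+\sigma\odot(z-\Pi_Xz),\qquad (z,\sigma)\in\mathbb R^m\times\Delta^\circ .$$
By the sum rule, its zeros are exactly the pairs
$$(x-\sigma^{-1}\odot F(x),\ \sigma)\quad\text{with }(x,\nu,\sigma)\in M,\ \sigma\in\Delta^\circ,\tag{4}$$
and at such a zero $\Pi_Xz=x$.

*Lemma 5:* Let $Y$ be a block.

1) For continuous $w:\mathbb R^m\to(0,\infty)^N$, the map $x\mapsto x-\Pi_X(x-w(x)\odot F(x))$ has degree $\operatorname{ind}Y$ on $\Omega_Y$. Hence, if $\operatorname{ind}Y\ne0$, every rescaling has a VE in $Y$.
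2) For $p\in\Delta^\circ$, the map $(z,\sigma)\mapsto(\Psi(z,\sigma),\sigma-p)$ has degree $\operatorname{ind}Y$ on $G_Y:=\Pi_X^{-1}(\Omega_Y)\times\Delta^\circ$.

*Proof:* 1) Deform $w$ linearly to $(1,\dots,1)$. All zeros along the way are Rosen points, so none lies on $\partial\Omega_Y$.

2) Deforming the second argument of $\Psi$ linearly to $p$ leaves the zero set fixed. By the product formula, the degree is that of $\Psi(\cdot,p)$ on $\Pi_X^{-1}(\Omega_Y)$. This equals the degree of
$$p^{-1}\odot\Psi(\cdot,p)=I-g\circ\Pi_X,\qquad\text{where } g=I-p^{-1}\odot F.$$
Now apply commutativity, and then part 1 with $w=p^{-1}$. ■

*Theorem 6:* Let $\Omega$ be admissible and let $Y$ be a block containing no CNE. For $p\in\Delta^\circ$ put
$$\Phi_p(z,\sigma)=(\Psi(z,\sigma),\ \beta(\Pi_Xz)-p).$$
Then $\deg(\Phi_p,G_Y,0)=\operatorname{ind}Y$. In particular, if $\Omega$ contains no CNE,
$$\deg(\mathbf F^{\rm nat}_{KU},\Omega,0)=\deg(\mathbf F^{\rm nat}_X,\Omega,0)=\deg(\Phi_p,\Pi_X^{-1}(\Omega)\times\Delta^\circ,0).$$
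If this number is nonzero, every point of $\Delta$ equals $\beta(x)$ for some GNE $x\in\Omega$.

*Proof:* On $G_Y$ consider the homotopy
$$(\Psi(z,\sigma),\ (1-t)\sigma+t\beta(\Pi_Xz)-p),\qquad t\in[0,1].$$
The set of $(x,\nu,\sigma,t)\in M_Y\times[0,1]$ with $(1-t)\sigma+t\beta(x)=p$ is compact by Lemma 3. On this set $\sigma\in\Delta^\circ$, because $\sigma_i=0$ would give $p_i=0$ by (2). By (4), the zero set of the homotopy is a continuous image of this set, and so is compact. The degree is therefore independent of $t$, and Lemma 5 evaluates it at $t=0$.

For the last claim, a nonzero degree implies that the compact set $\beta(R_\Omega)$ contains $\Delta^\circ$. ■

For generic tame games the auxiliary map $\Psi$ can be removed from this description. For $a\in\mathbb R^m$, let $\mathcal G_a$ be the game with costs $\varphi_i(x)+a_i^Tx_i$.

*Theorem 7:* Let $\mathcal G$ be tame. There is a closed set $\Sigma\subset\mathbb R^m$ of measure zero such that the following holds in $\mathcal G_a$, for every $a\notin\Sigma$ and every admissible $\Omega$. The set $R_\Omega$ has finitely many components, and each component $Y$ satisfies:

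1) If $Y$ contains a CNE, then $\operatorname{ind}Y=\pm1$.
2) Otherwise $\dim(Y\setminus Y_0)=d$, the group $H^d(Y,Y_0)$ is isomorphic to $\mathbb Z$, and
$$\beta^*:H^d(\Delta,\partial\Delta)\to H^d(Y,Y_0)$$
is multiplication by $\pm\operatorname{ind}Y$.

*Proof:* *Step 1: the exceptional set.* Let
$$\Gamma=\{(x,\nu,u):x\in X,\ \nu\in\mathsf N_{\mathbb C}(x),\ u\in\mathsf N_U(x)\},$$
and define $\alpha:\Gamma\times\Delta\to\mathbb R^m$ by
$$\alpha(x,\nu,u,\sigma)=-F(x)-\sigma\odot\nu-u.$$
Forgetting $u$ identifies $\alpha^{-1}(a)$ with the set $M$ of $\mathcal G_a$.

Apply Hardt's theorem to $\alpha$ and the subset $\Gamma\times\partial\Delta$. Let $\Sigma$ be the closure of the union of the boundaries of the parts and the set $\{a:\dim\Psi^{-1}(-a)>d\}$. Since the domain of $\Psi$ has dimension $m+d$, we have $\dim\Sigma<m$.

Fix $a\notin\Sigma$ and absorb it into $F$, so that $a=0$. Then $\dim\Psi^{-1}(0)\le d$. Moreover, there are an open ball $V$ about $0$ and a homeomorphism
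$$\theta:M\times V\to\alpha^{-1}(V),\qquad\alpha(\theta(\zeta,a))=a,\qquad\theta(\zeta,0)=\zeta,$$
such that the $\sigma$-coordinate of $\theta(\zeta,a)$ lies in $\partial\Delta$ exactly when that of $\zeta$ does.

The set $R_\Omega$ is compact and open in the definable set $R$. So it is a finite union of components of $R$, each of which is a definable block. Let $Y$ be one of them. By Lemmas 3 and 4, $M_Y$ is compact and connected. It is also open in $M$.

*Step 2: cohomology of $M_Y$.* The set $W=\theta(M_Y\times V)$ is a component of $\alpha^{-1}(V)$ and is open in $\Gamma\times\Delta$. Put
$$W^\circ=W\cap(\Gamma\times\Delta^\circ)=\theta(M_Y^\circ\times V).$$
Since $\Gamma$ is locally connected, each point of $W$ has a product neighbourhood that meets $W^\circ$ in a nonempty connected set. As $W$ is connected, so is $W^\circ$.

Define $q:\Gamma\times\Delta^\circ\to\mathbb R^m\times\Delta^\circ$ by
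$$q(x,\nu,u,\sigma)=(z,\sigma),\qquad z=x+\nu+\sigma^{-1}\odot u.$$
Then $\Pi_Xz=x$ and $\Psi\circ q=-\alpha$. The map $q$ is onto by the sum rule, and its fibres are convex. It is proper, because $c\in U$ and (3) give $\eta\|\nu\|\le(z-x)^T(x-c)$.

The fibres of $q$ are connected and $\alpha$ is constant on them, so $W^\circ$ is a union of fibres. Since $q$ is a closed surjection, $O=q(W^\circ)$ is open in $\mathbb R^m\times\Delta^\circ$. It is also connected. The Vietoris–Begle theorem and the Künneth formula now give
$$\mathbb Z\cong H_c^{m+d}(O)\cong H_c^{m+d}(W^\circ)\cong H^d_c(M_Y^\circ)=H^d(M_Y,\partial M_Y).\tag{5}$$

*Step 3: the map $\sigma^*$.* Let $f=(-\Psi,\sigma):O\to V\times\Delta^\circ$. Because $M_Y$ is compact and $\theta$ respects the boundary, the maps
$$M_Y^\circ\times V\to V\times\Delta^\circ,\qquad(\zeta,a)\mapsto\big(a,\sigma(\theta(\zeta,ta))\big),\qquad t\in[0,1],$$
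form a proper homotopy. At $t=1$ we obtain $f\circ q\circ\theta$, so $f$ is proper. At $t=0$ we obtain $(\zeta,a)\mapsto(a,\sigma(\zeta))$. Under (5), it follows that
$$\sigma^*:H^d(\Delta,\partial\Delta)\to H^d(M_Y,\partial M_Y)$$
is multiplication by $\pm\deg f$.

For $p\in\Delta^\circ$, the set $f^{-1}(0,p)$ consists of the zeros $(z,p)$ of $\Psi$ with $\Pi_Xz\in Y$. Lemma 5 and excision give $\deg f=\pm\operatorname{ind}Y$.

*Step 4: descent to $Y$.* If $x\in Y$ is a CNE, then $p\mapsto(x,0,p)$ is a right inverse of $\sigma:(M_Y,\partial M_Y)\to(\Delta,\partial\Delta)$. Hence $\operatorname{ind}Y=\pm1$.

Suppose $Y$ contains no CNE. By (2) and Lemma 4, $\pi$ maps $M_Y$ onto $Y$ and $\partial M_Y$ onto $Y_0$, in both cases with contractible fibres. By Vietoris–Begle and the five lemma,
$$\pi^*:H^d(Y,Y_0)\to H^d(M_Y,\partial M_Y)$$
is an isomorphism. By (2), the straight-line homotopy from $\sigma$ to $\beta\circ\pi$ keeps $\partial M_Y$ in $\partial\Delta$. Therefore $\pi^*\beta^*=\sigma^*$, which proves the claims about $H^d(Y,Y_0)$ and $\beta^*$.

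Finally, (2) and (4) show that $Y\setminus Y_0$ lies in a definable image of $\Psi^{-1}(0)$. Its dimension is thus at most $d$, and equals $d$ because $H^d(Y,Y_0)\ne0$. ■

## III. RESCALED GAMES

We turn to question (b). The following notion is a version of the essential maps of dimension theory and of the Knaster–Kuratowski–Mazurkiewicz covering property.

*Definition 3.1:* A compact set $Y\subseteq R$ is *spanning* if there is no continuous $\rho:Y\to\partial\Delta$ such that, for all $i$, $\rho_i(x)=0$ whenever $b_i(x)=0$.

A set containing a CNE is spanning. For $N=2$, so is any connected compact $Y$ that contains a zero of $b_1$ and a zero of $b_2$.

### A. An exact criterion

*Theorem 8:* Let $\Omega$ be admissible and let $Y\subseteq R_\Omega$ be compact. If $Y$ is spanning, every rescaling has a VE in $Y$. If the game is strictly convex, the converse holds. In that case every rescaling has a VE in $\Omega$ if and only if $R_\Omega$ is spanning.

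*Proof:* The VEs of the rescaling $w$ are the points $x\in X$ with $-w(x)\odot F(x)\in\mathsf N_X(x)$. Suppose none lies in $Y$. For $x\in Y$ put
$$y=\Pi_X(x-w(x)\odot F(x)),\qquad h_i(x)=F_i(x)^T(y_i-x_i).$$
The continuous functions $h_i$ have three properties.

- Some $h_i(x)$ is negative, since the projection inequality gives $\sum w_ih_i\le-\|y-x\|^2<0$.
- If $b_i(x)=0$, then $h_i(x)\ge0$, since $y_i\in U_i$.
- Not all $h_i(x)$ are negative. Indeed, (1) gives $h_i\ge-\sigma_i\nu_i^T(y_i-x_i)$. If all were negative, every $\nu_i^T(y_i-x_i)$ would be positive, contradicting $\nu^T(y-x)\le0$.

Hence $\rho_i=\max(-h_i,0)/\sum_j\max(-h_j,0)$ shows that $Y$ is not spanning.

Conversely, let $\rho$ be a map as in Definition 3.1. We claim that
$$-\rho(x)\odot F(x)\notin\mathsf N_X(x)\qquad\forall x\in Y.$$
Otherwise this vector equals $\nu+u$ with $\nu\in\mathsf N_{\mathbb C}(x)$ and $u\in\mathsf N_U(x)$. Some $\rho_j(x)$ is zero, so $-\nu_j=u_j$, and Lemma 2 gives $\nu=0$. Some $\rho_i(x)$ is positive, and then $-F_i(x)\in\mathsf N_{U_i}(x_i)$. This means $b_i(x)=0$, which contradicts $\rho_i(x)>0$.

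The graph of $\mathsf N_X$ is closed and $Y$ is compact. So there is $\epsilon>0$ such that the claim remains true for every function whose components are within $2\epsilon$ of those of $\rho$ on $Y$.

By strict convexity, best responses are unique. Thus $x\mapsto x^{-i}$ is injective on the set of GNEs, and is a homeomorphism of $Y$ onto a compact set. On $Y$, therefore, $\log(\rho_i+\epsilon)$ is a continuous function of $x^{-i}$ alone. Approximate it uniformly by a polynomial $P_i(x^{-i})$. For a close enough approximation, the rescaling $w_i=\exp P_i$ has no VE in $Y$.

The last assertion follows from Lemma 3. ■

### B. Relationship between the index and the number of VEs

We now come to the main result.

*Theorem 9:* Let $\mathcal G$ be tame and strictly convex, and let $\Sigma$ be as in Theorem 7. Consider $\mathcal G_a$ with $a\notin\Sigma$, and let $\Omega$ be admissible.

1) A component $Y$ of $R_\Omega$ contains a VE of every rescaling if and only if $\operatorname{ind}Y\ne0$.
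2) There is a single rescaling that has no VE in any component of index zero, and exactly one VE in each other component that contains no CNE.

In particular, if $\Omega$ contains no CNE, the least number of VEs in $\Omega$ over all rescalings equals the number of components of $R_\Omega$ with nonzero index.

*Proof:* By Lemmas 3 and 5 it suffices to prove part 2. We keep the notation of the proof of Theorem 7.

*Step 1: components of index zero.* By Theorem 7, such a component $Y$ contains no CNE, and $\beta^*=0$ on $H^d$. The pair $(Y,Y_0)$ is triangulable and $\dim(Y\setminus Y_0)=d$. Hopf's theorem extends $\beta|_{Y_0}$ to a map $\rho:Y\to\partial\Delta$. If $b_i(x)=0$, then $x\in Y_0$ and $\rho_i(x)=\beta_i(x)=0$. So $Y$ is not spanning.

*Step 2: a cell in each other component without a CNE.* Let $Y$ be such a component. For $x\in Y\setminus Y_0$, the set
$$Q(x)=\{r\in\Delta^\circ:-r\odot F(x)\in\mathsf N_X(x)\}$$
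is convex, and is nonempty by (1) and (2). Taking $\sigma$ proportional to $r^{-1}$ in (4) maps the graph of $Q$ definably and injectively into $\Psi^{-1}(0)$. The graph thus has dimension at most $d$. Hence, outside a set of dimension less than $d$, $Q(x)$ is finite, and so is a single point $r(x)$.

Since $\dim(Y\setminus Y_0)=d$, cell decomposition provides a set $E\subseteq Y\setminus Y_0$ with the following properties:

- $E$ is open in $Y$, and is a $C^2$ submanifold with a definable coordinate $\xi$ ranging over $\mathbb R^d$;
- $r$ is defined and $C^2$ on $E$;
- each map $x\mapsto x^{-i}$ has constant rank on $E$.

These last maps are injective, so they are immersions. Let $B=\{x\in E:\|\xi\|<1\}$.

*Step 3: $Y\setminus B$ is not spanning.* We first show that $H^d_c(B)\to H^d(Y,Y_0)$ is onto. Through $\pi$, $\theta$ and the Künneth formula, this map is identified with
$$H_c^{m+d}(W_B)\to H_c^{m+d}(W^\circ),\qquad W_B=\theta(M_B\times V).$$
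The open set $W_B$ contains the whole fibre of $q$ through any point of $M_B$, because $x$ and $\alpha$ are constant on that fibre. Since $q$ is closed, $W_B\supseteq q^{-1}(O')$ for some open ball $O'\subseteq O$. By Vietoris–Begle and the top degree property, the map
$$H_c^{m+d}(q^{-1}(O'))\to H_c^{m+d}(W^\circ)$$
is an isomorphism. It factors through $H_c^{m+d}(W_B)$, which proves surjectivity.

The exact sequence
$$H^d_c(B)\to H^d(Y,Y_0)\to H^d(Y\setminus B,Y_0)\to H_c^{d+1}(B)=0$$
now gives $H^d(Y\setminus B,Y_0)=0$. As in Step 1, Hopf's theorem shows that $Y\setminus B$ is not spanning.

Let $Y'$ be the union of the components of index zero and the sets $Y\setminus B$. It is a finite disjoint union of compact sets that are not spanning, so it is not spanning. Theorem 8 gives a rescaling $w$ with no VE in $Y'$.

*Step 4: one VE in each cell.* On $E$ put $T=\sum_jw_j$ and $v=w/T-r$. The VEs in $E$ are the zeros of $v$, so $v\ne0$ for $\|\xi\|\ge1$.

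Choose a smooth $\kappa:[0,\infty)\to[1,\infty)$ with $\kappa=1$ near $0$ and $\kappa(t)=t$ for $t\ge2$. For $\xi\ne0$ set
$$\hat v(\xi)=v\big(\kappa(\|\xi\|)\,\xi/\|\xi\|\big).$$
This function never vanishes, its entries sum to zero, and it equals $v$ for $\|\xi\|\ge2$. Near $0$ it is homogeneous of degree zero.

Choose a smooth $\tau:[0,\infty)\to[0,1]$ that vanishes only at $0$, does so to infinite order, and equals $1$ on $[3,\infty)$. Take it so small on $[0,2]$ that
$$\hat w=T\,\big(r+\tau(\|\xi\|)\,\hat v\big)$$
is positive for $\|\xi\|\le2$, where $\hat w=Tr$ at $\xi=0$. For $\|\xi\|\ge2$, $\hat w$ is a convex combination of $Tr$ and $w$. Thus $\hat w$ is positive and $C^2$ on $E$. It equals $w$ for $\|\xi\|\ge3$, and it is proportional to $r$ only at $\xi=0$.

It remains to realize $\hat w$ by a rescaling. The map $x\mapsto x^{-i}$ is a homeomorphism of $R_\Omega$ onto its image. It carries $E$ to a $C^2$ submanifold that is open in that image. The function $\log(\hat w_i/w_i)$ is $C^2$ with compact support in $E$. By a partition of unity, it extends to a $C^2$ function $\ell_i(x^{-i})$ on $\mathbb R^{m-m_i}$ that vanishes on the image of $R_\Omega\setminus E$.

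Replace each $w_i$ by $w_i\exp\ell_i$. This leaves exactly one VE in $E$ and changes nothing on $R_\Omega\setminus E$. Doing so for each cell completes the proof. ■

*Corollary 10:* In the setting of Theorem 9, suppose that $\mathbb C$ has smooth boundary or that all $m_i=1$. Then the following are equivalent:

(i) every rescaling has a VE in $\Omega$;

(ii) $\deg(\mathbf F^{\rm nat}_{KU},\Omega',0)\ne0$ for some admissible $\Omega'\subseteq\Omega$.

If (ii) fails and $\Omega$ contains all GNEs, then some rescaling has no VE at all.

*Proof:* Theorem 1 and Lemma 5 show that (ii) implies (i). By Lemma 3, $R_\Omega$ is the set of all GNEs in $\Omega$. So $\Omega_Y$ is admissible for each component $Y$. If (ii) fails, Theorem 1 shows that every component has index zero, and Theorem 9 applies. ■

Condition (ii) is the hypothesis of [1, Theorem 10]. For this class of games, therefore, no condition that is invariant under rescaling can guarantee a VE in $\Omega$ when (ii) fails.

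### C. Examples

In all three examples $N=2$, $U=D=\mathbb R^m$, and the game is tame and strictly convex. The first two show that Theorem 8 yields VEs where [1, Theorem 10] does not apply.

*Example 1 (Genericity is needed in Theorem 9):* Let $x_i=(s_i,t_i)$, $\mathbb C=\{s_1+s_2\le0\}$, and
$$\varphi_1=\tfrac12(s_1-1)^2+\tfrac12(t_1-t_2)^2,\qquad\varphi_2=\tfrac12(s_2-1)^2+\tfrac12(t_2-t_1-t_1^2+s_1^2-\gamma)^2.$$
The GNEs are given by
$$s_2=-s_1,\qquad |s_1|\le1,\qquad t_2=t_1,\qquad t_1^2=s_1^2-\gamma.$$
They stay bounded for $\gamma\in[0,2]$, and there are none at $\gamma=2$. So the degree on a large ball is zero.

At $\gamma=0$ the GNEs form two crossing segments. This set is connected, so the degree vanishes on every admissible set. Yet it is spanning, since $b_1=0$ at $s_1=1$ and $b_2=0$ at $s_1=-1$. Every rescaling therefore has a VE.

*Example 2 (Corollary 10 needs its extra hypothesis):* Let $x_1,x_2\in\mathbb R^2$, $s=x_1+x_2$, $\mathbb C=\{s\le0\}$ and $\mathbf 1=(1,1)$. Put
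$$g(t)=\sqrt{1+t^2}-\tfrac32,\qquad P(y)=(y_1+g(y_2),\ y_1-g(y_2)),$$
$$\varphi_1=\tfrac12\|s\|^2-(\mathbf 1+P(-x_2))^Tx_1,\qquad\varphi_2=\tfrac12\|s\|^2-(\mathbf 1-P(x_1))^Tx_2 .$$
At a GNE with $s_j<0$, the $j$th entry of $F_1+F_2$ must vanish. Since $g$ is 1-Lipschitz, the second entry is at most $s_1+s_2-2<0$, so $s_2=0$. The first entry is then $3s_1-2<0$, so $s_1=0$.

The GNEs are thus the points $(y,-y)$ with $P(y)\in[-1,1]^2$, that is, with $|y_1|+|g(y_2)|\le1$. This set is compact and connected. If $g$ is replaced by $g+\gamma$ with $\gamma\in[0,2]$, it stays bounded and ends empty. So the degree again vanishes on every admissible set.

The players' multipliers are $\mathbf 1\pm P(y)$. Hence the Rosen points form the two segments $y_2=\pm\sqrt5/2$, $|y_1|\le1$. Each joins a zero of $b_1$ to a zero of $b_2$, so every rescaling has at least two VEs.

The same holds in $\mathcal G_a$ for small $a$. There the GNEs correspond to a rectangle near $[-1,1]^2$, and the Rosen points to its diagonal. The map $P$ folds the plane onto the half-plane $P_1-P_2\ge-1$, whose edge still cuts the rectangle and misses that diagonal.

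*Example 3 (Monotonicity does not force a nonzero degree):* A pseudo-monotone variational inequality with a nonempty bounded solution set has nonzero degree, and [1] asks for a counterpart for GNEs. The direct counterpart is false. Let $m_1=m_2=1$, $s=x_1+x_2$, $t=x_1-x_2$, $\mathbb C=\{s\ge0\}$ and
$$\varphi_1=\varphi_2=e^t+e^{3t}+e^{2t+6s}.$$
The common cost is strictly convex, so $F$ is strictly monotone. Its $t$-derivative is positive, so there is no VE and no interior GNE. On $s=0$ we have $F_1>0$ and $F_2=e^t(3e^t-1)(1-e^t)$. The GNEs therefore form the nonempty compact segment $s=0$, $-\log3\le t\le0$. By Theorem 1 the degree on every admissible set is zero.

## IV. CONCLUSIONS AND FUTURE WORK

We have strengthened the degree theorem of [1] on admissible sets in two directions. In the absence of a CNE, the common degree also counts equilibria with prescribed burden shares. For strictly convex games, a VE survives all rescalings exactly when the Rosen points form a spanning set. If such a game is also tame and generic, the indices of the components decide survival and, when there is no CNE, give the least possible number of VEs.

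Our converse uses weights that depend on the rivals' strategies, and we make no such claim for constant weights. We have not treated unbounded sets of equilibria, or equilibria on the boundary of $D$, where Lemma 2 can fail. Both are natural directions for further work.
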